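# One Gaussian kernel defines many quantum probability metrics, indexed by a magnetic field

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum probability metric (QPM) compares probability measures through the trace distance between mixtures of pure states. A kernel fixes only the moduli of the overlaps of these states, so passing from Maximum Mean Discrepancy (MMD) to a QPM requires a choice of square root. We determine the effect of this choice for the Gaussian kernel. Every root is described by a constant magnetic field: a real antisymmetric matrix of norm at most one. We decide exactly when one of the resulting metrics is bounded by a multiple of another, and give a determinantal constant that is optimal whenever the dominating field has norm one. In finite dimensions the positive root, which is the one used in computations, dominates all others, and it is inequivalent to the coherent-state root already in the plane. On an infinite-dimensional Hilbert space it dominates exactly the trace-class fields. Finally, any two fields that do not agree up to sign disagree completely in high dimensions: the same two measures can be at distance exponentially close to 1 for one root and exponentially close to 0 for the other.

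---

How much of a quantum probability metric is fixed by its kernel? McCarty [1] defines these metrics by assigning a unit vector $|x\rangle$ to each point and setting
$$D(\mu,\nu)=\tfrac12\|\hat\mu-\hat\nu\|_1,\qquad \hat\mu=\int|x\rangle\langle x|\,d\mu(x).$$
For real feature maps, the same distance was introduced by Castellanos, Korba, Mozharovskyi and Janati [2], building on Bach [3]. The Hilbert–Schmidt norm of $\hat\mu-\hat\nu$ is the MMD for the kernel $k(x,y)=|\langle x|y\rangle|^2$. We call the family $|x\rangle$ a *root* of $k$. All roots of $k$ give the same MMD, and the same distance $\sqrt{1-k(x,y)}$ between point masses. The trace norm, however, also depends on the phases of the triple products $\langle x|y\rangle\langle y|z\rangle\langle z|x\rangle$ [4].

Two roots of the Gaussian kernel $k(x,y)=e^{-|x-y|^2}$ appear in [1]. The theory there is built around the *Fock root*, given by coherent states on $\mathbb C^n=\mathbb R^{2n}$. The numerical recipe uses the *real root* $\langle x|y\rangle=\sqrt{k(x,y)}$. These agree on $\mathbb R^n\subset\mathbb C^n$, but have not been compared on the whole space.

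Phases are known to affect the information carried by an ensemble of states [5, 6]. The closest example is due to Cerf and Iblisdir [7], who showed that a conjugate pair of coherent states permits better estimation than an identical pair. Their two ensembles are the real and Fock roots in the plane. Such results concern particular ensembles and tasks. Here we find all Gaussian roots and compare them over all pairs of probability measures.

### Roots of the Gaussian kernel

A *field* on $\mathbb R^d$ is a real antisymmetric matrix $B$ with operator norm $\|B\|\le1$. In SI Appendix, 1.1, we prove:

**Theorem 1.** *Up to the phases of the individual vectors, the roots of the Gaussian kernel are exactly the families with*
$$\langle x|y\rangle=\exp\left(-\tfrac12|x-y|^2+i\,x^{T}By\right)$$
*for a field $B$. The root determines $B$.*

No regularity or symmetry is assumed. The proof uses zero-free entire functions, as do the theorems of Cramér [8] and Hudson [9]. A related problem, recognizing finite Gram matrices of coherent states, is treated in [10].

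Write $D_B$ for the QPM with field $B$. Complex conjugation gives $D_{-B}=D_B$. The real root has $B=0$. The Fock root has $B=J_n$, the direct sum of $n$ copies of $\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$.

### Comparing roots

Let
$$c(B,B')=\sup_{\mu\ne\nu}\frac{D_{B'}(\mu,\nu)}{D_B(\mu,\nu)},$$
and say that $D_B$ *dominates* $D_{B'}$ when this number is finite. Domination is decided by the subspace $E(B)=\{x:|Bx|=|x|\}$ on which the field has full strength (SI Appendix, 1.2):

**Theorem 2.** *$D_B$ dominates $D_{B'}$ if and only if $B'=B$ on $E(B)$ or $B'=-B$ on $E(B)$.*

Thus all fields with $\|B\|<1$ give equivalent metrics, and these dominate every Gaussian QPM. The Fock metric dominates no other. For $n\ge2$, it is incomparable with its own rotation unless that rotation commutes or anticommutes with $J_n$.

The proof treats all roots in one space. The difference of the kernel mean embeddings of $\mu$ and $\nu$ is a vector $\psi$ in Fock space, and its length is the MMD. A root acts on $\psi$ as a beam splitter with transmission matrix $(I+iB)/2$. The QPM is half the sum of the Schmidt coefficients of the output.

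For a balanced beam splitter, this sum determines the entanglement potential of [11]. The dependence of entanglement on a scalar transmission is studied in [12]. The sum is also the trace norm of a Hankel form on Fock space, and the equivalence of the metrics with $\|B\|<1$ is closely related to the trace-class criterion of Janson, Peetre and Rochberg [13].

### Best constants

For $\|B\|<1$, define
$$\Delta(B,B')=\max_S\left|\frac{\det(S+iB')}{\det(S+iB)}\right|,$$
where $S$ ranges over Hermitian unitary matrices. The denominators never vanish. In SI Appendix, 1.3, we prove:

**Theorem 3.** *If $\|B\|<1$, then for every field $B'$ and every $r\ge1$,*
$$c(B,B')\le c(J_r\oplus B,\;J_r\oplus B')=\Delta(B,B')^{1/2}.$$

Every field of norm one has the form $J_r\oplus B$ with $\|B\|<1$, in suitable orthonormal coordinates. Theorems 2 and 3 therefore give the exact value of $c$ whenever its first argument has norm one. The upper bound uses the action of a Gaussian channel on the identity operator, an idea that underlies the entropy and norm formulas of Holevo [14] and Frank and Lieb [15].

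For the real root, the constants simplify. Put $|B|=(B^TB)^{1/2}$ (SI Appendix, 1.4).

**Theorem 4.** *For every field,*
$$\det(I-|B|)^{1/2}\,D_0\le D_B\le\det(I+|B|)^{1/2}\,D_0 .$$
*The first constant is optimal within a factor of 2. So is the second, if field-free coordinates may be added:*
$$c(B,0)\ge\tfrac12\det(I-|B|)^{-1/2},\qquad \sup_m c(0,B\oplus0_m)\ge\tfrac12\det(I+|B|)^{1/2}.$$

For example, the Fock metric on $\mathbb C^n$ is at most $2^nD_0$. The universality construction of [1] uses the Gaussian kernel on an infinite-dimensional Hilbert space. There, Theorem 4 implies that $D_0$ dominates $D_B$ exactly when $B$ is trace class (Corollary 1).

### Separation in high dimensions

A large ratio might only reflect two small distances of different sizes. One might also expect the real root always to discriminate best. Both possibilities are excluded by the following result (SI Appendix, 1.5).

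**Theorem 5.** *Let $B'\ne\pm B$ be fields on $\mathbb R^d$. Then $c(B',B)>1$. Moreover, there is $\kappa>0$ such that, for all large $n$, some finitely supported probability measures $\mu_n,\nu_n$ on $\mathbb R^{nd}$ satisfy*
$$D_{B^{\oplus n}}(\mu_n,\nu_n)\ge1-e^{-\kappa n},\qquad D_{B'^{\oplus n}}(\mu_n,\nu_n)\le e^{-\kappa n}.$$

The hypothesis is symmetric, so each of the real and Fock metrics can miss a difference that the other detects almost perfectly. It also follows that Gaussian QPMs correspond one-to-one to fields modulo sign.

The construction starts from the four vertices of a square and amplifies a small interference effect by coding. Sabapathy and Winter [16] used random codes of coherent states to hide information from Gaussian measurements. Here every measurement is allowed, and only the phases of the kernel change. Exponentially many atoms are necessary: on $N$ points, every Gaussian QPM lies between $\frac12\mathrm{MMD}$ and $\frac12\sqrt N\,\mathrm{MMD}$.

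### Future work

We have not found the exact value of $c(B,B')$ when $\|B\|<1$. In particular, $c(0,J_n)$ grows exponentially and is at most $2^n$, but its growth rate remains open. Other kernels will need a different classification. The Gaussian kernel has only one root on the line, whereas the Laplacian kernel has a continuum, supplied by the characteristic functions of skewed 1-stable laws.

---

## SI Appendix, Materials and Methods

## 1 Proofs

Throughout, $\mathcal F$ is the Fock space over $\mathbb C^d$. Its exponential vectors satisfy $\langle e(u),e(v)\rangle=e^{u^*v}$, and $\varepsilon_u=e^{-|u|^2/2}e(u)$ is a coherent state. Section 2 collects the remaining conventions and standard facts.

### 1.1 Theorem 1

*Every Gaussian root comes from a unique field, and every field occurs.*

*Proof.* Choose phases so that $\langle0|x\rangle>0$. Put $f_x=e^{|x|^2/2}|x\rangle$ and $h(x,y)=\langle f_x,f_y\rangle$. Then
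$$h(x,0)=h(0,y)=1,\qquad h(x,y)\overline{h(x,y)}=e^{2x\cdot y}.$$
The kernel $h-1$ is the Gram kernel of the vectors $f_x-f_0$. By the Schur product theorem,
$$e^{2x\cdot y}-h=h(\bar h-1)$$
is positive semidefinite. Hence there is a contraction $K$ with $Ke(\sqrt2x)=f_x$ for all real $x$.

The function $\tilde h(u,v)=\langle Ke(\sqrt2\bar u),Ke(\sqrt2v)\rangle$ is an entire extension of $h$, bounded in modulus by $e^{|u|^2+|v|^2}$. The identity
$$\tilde h(u,v)\,\overline{\tilde h(\bar u,\bar v)}=e^{2u^Tv}$$
holds for real arguments and therefore everywhere. Thus $\tilde h$ has no zeros, and $\tilde h=e^q$ with $q$ entire and $q(0,0)=0$.

Since $\operatorname{Re}q\le|u|^2+|v|^2$, the Borel–Carathéodory inequality on complex lines shows that $q$ is a polynomial of degree at most two. It vanishes when $u=0$ or $v=0$, so $q(u,v)=u^TAv$.

Hermitian symmetry of $h$ gives $A=A^*$, and $|h|=e^{x\cdot y}$ gives $\operatorname{Re}A=I$. Hence $A=I+iB$ with $B$ real and antisymmetric. The kernel
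$$x^TAy=\lim_{t\to0}t^{-2}\big(h(tx,ty)-1\big)$$
is positive semidefinite. Thus $A\ge0$, which is equivalent to $\|B\|\le1$.

The triple product $\langle0|x\rangle\langle x|y\rangle\langle y|0\rangle$ has phase $e^{ix^TBy}$, so $B$ is unique. Conversely, $|x\rangle=\varepsilon_{(I+iB)^{1/2}x}$ realizes any given field. ∎

### 1.2 Theorem 2

*$D_B$ dominates $D_{B'}$ exactly when the fields agree on $E(B)$ up to one overall sign.*

For a Hermitian matrix $0\le P\le I$, define the beam-splitter isometry
$$V_Pe(u)=e(P^{1/2}u)\otimes e((I-P)^{1/2}u).$$
Let $N_P(\psi)\in[0,\infty]$ be the sum of the Schmidt coefficients of $V_P\psi$. Exchanging the outputs gives $N_P=N_{I-P}$ on $\mathcal F$. For a field, put $P_B=(I+iB)/2$, so that $I-P_B=\overline{P_B}$.

The proof rests on three lemmas.

**Lemma 1.** *Let $P=P_B$ and $P'=P_{B'}$. For a finite signed measure $\sigma$, put $\psi_\sigma=\int\varepsilon_{\sqrt2x}\,d\sigma(x)$. In the root $B$, we have $\|\hat\sigma\|_1=N_P(\psi_\sigma)$. Moreover,*
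$$c(B,B')=\sup_\psi\frac{N_{P'}(\psi)}{N_P(\psi)},$$
*over all nonzero $\psi\in\mathcal F$ for which both norms are finite.*

*Proof.* With $|x\rangle=\varepsilon_{(I+iB)^{1/2}x}$, we have $V_P\varepsilon_{\sqrt2x}=|x\rangle\otimes\overline{|x\rangle}$. Thus $V_P\psi_\sigma$ is the tensor corresponding to $\hat\sigma$. This proves the first assertion and the inequality "$\le$" in the second.

Let $\mathcal X$ be the Banach space of vectors with $N_P+N_{P'}<\infty$. We claim that the real coherent states span a dense subspace of $\mathcal X$. If $\psi_j$ is the $j$-particle component of $\psi\in\mathcal X$, then $V_P\psi_j$ has Schmidt rank at most $\binom{j+d}{d}$. Hence
$$N_P(\psi_j)\le\binom{j+d}{d}^{1/2}\|\psi_j\|,$$
and likewise for $P'$. The series $t^{\hat n}\psi=\sum_jt^j\psi_j$ therefore converges in $\mathcal X$ for $0<t<1$. Its sum tends to $\psi$ in $\mathcal X$ as $t\uparrow1$, because $V_Pt^{\hat n}=(t^{\hat n}\otimes t^{\hat n})V_P$. So finite-particle vectors are dense.

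The same rank bound shows that $u\mapsto e(u)$ is entire with values in $\mathcal X$. A continuous functional vanishing on $e(x)$ for all real $x$ must vanish on every Taylor coefficient, and hence on all finite-particle vectors. The claim follows from Hahn–Banach.

It remains to arrange real coefficients and zero total mass. Displacements satisfy
$$V_PW_u=\big(W_{P^{1/2}u}\otimes W_{(I-P)^{1/2}u}\big)V_P,$$
so they preserve $N_P$. For a real unit vector $\xi$, both $P^{1/2}\xi$ and $(I-P)^{1/2}\xi$ have length $2^{-1/2}$. Large displacements tend weakly to zero. Approximation by tensors of finite rank therefore gives
$$N_P(\phi+W_{z\xi}\chi)\longrightarrow N_P(\phi)+N_P(\chi)\qquad(z\in\mathbb C,\ |z|\to\infty)\tag{1}$$
for $\phi,\chi\in\mathcal X$. Also $N_P(\bar\psi)=N_{\bar P}(\psi)=N_P(\psi)$. All of this holds for $P'$ too.

By (1), the real vectors $W_{it\xi}\psi+W_{-it\xi}\bar\psi$ have the same ratio of norms as $\psi$ in the limit $t\to\infty$. By density and taking real parts, each can be approximated in $\mathcal X$ by vectors $\psi_\sigma$ with $\sigma$ real and finitely supported. Subtracting a distant translate of $\sigma$ gives total mass zero and, by (1), preserves the ratio in the limit. The resulting measure is a multiple of a difference of probability measures. ∎

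In the next two lemmas we allow $\psi\in\mathcal K_L\otimes\mathcal F\otimes\mathcal K_R$. The *spectator* spaces $\mathcal K_L$ and $\mathcal K_R$ are untouched by $V_P$, and are counted with the left and right outputs respectively. The first of these lemmas is a Rényi-$\frac12$ version of the entropy-gain bound in [14].

**Lemma 2.** *With or without spectators,*
$$N_M^2\le\frac{\det M}{\det P}\,N_P^2\quad(0<P\le M\le I),$$
$$N_P^2\le\frac{\det(I-P)}{\det(I-M)}\,N_M^2\quad(0\le P\le M<I).$$

*Proof.* For a contraction $K$ on $\mathbb C^d$, let $\Lambda_K$ be the channel that applies the isometry
$$e(u)\mapsto e(Ku)\otimes e((I-K^*K)^{1/2}u)$$
and discards the second output. Evaluation on $|e(u)\rangle\langle e(v)|$ gives $\Lambda_K\Lambda_L=\Lambda_{KL}$.

For the first inequality, take $K=P^{1/2}M^{-1/2}$ and $a=|\det K|^2=\det P/\det M$. If $\rho$ is the left reduced operator of $V_M\psi$, then that of $V_P\psi$ is $\Lambda(\rho)$, where $\Lambda=\mathrm{id}\otimes\Lambda_K$.

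Let $F_j$ be Kraus operators for $\Lambda_K$. The coherent-state resolution of the identity and Tonelli's theorem give, weakly,
$$\sum_jF_jF_j^*=\int|\varepsilon_{Ku}\rangle\langle\varepsilon_{Ku}|\,\frac{d^{2d}u}{\pi^d}=a^{-1}I.$$
Thus $a\Lambda$ extends to a unital completely positive map. Kadison's inequality gives $(a\Lambda(\sqrt\rho))^2\le a\Lambda(\rho)$. The square root is operator monotone and $\Lambda$ preserves traces, so
$$a\operatorname{tr}\sqrt\rho\le\sqrt a\,\operatorname{tr}\sqrt{\Lambda(\rho)}.$$
This is the first inequality. The second is the same statement for the right output. ∎

**Lemma 3.** *Let $0<P<I$ and $0\le P'\le I$. With or without spectators,*
$$N_{P'}^2\le\delta(P,P')\,N_P^2,\qquad \delta(P,P')=\max_\Pi\left|\frac{\det(P'-\Pi)}{\det(P-\Pi)}\right|,$$
*where $\Pi$ ranges over orthogonal projections on $\mathbb C^d$.*

*Proof.* Put $Q=I-P$ and $X=Q^{-1}P>0$. Since $P-\Pi=Q[X(I-\Pi)-\Pi]$, a block triangular determinant gives
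$$|\det(P-\Pi)|=\det Q\,\det X_U>0,$$
where $X_U$ is the compression of $X$ to $U=\ker\Pi$.

Suppose first that $0<P'<I$, and define $Q'$ and $X'$ in the same way. Choose an invertible $g$ with
$$X=g^*g,\qquad X'=g^*\operatorname{diag}(\lambda_j)\,g.$$
By the min–max principle, $\det X'_U/\det X_U\le\prod_j\max(1,\lambda_j)$. Equality holds when $gU$ is spanned by the coordinate vectors with $\lambda_j>1$. Hence
$$\delta(P,P')=\frac{\det Q'}{\det Q}\prod_j\max(1,\lambda_j).\tag{2}$$

Now set $Y=g^*\operatorname{diag}(\max(1,\lambda_j))\,g$ and $M=Y(I+Y)^{-1}$. We have $Y\ge X$ and $Y\ge X'$. Operator monotonicity of $t/(1+t)$ gives $M\ge P$ and $M\ge P'$, and clearly $M<I$. Apply Lemma 2 to pass from $P$ to $M$, and then from $M$ to $P'$:
$$N_{P'}^2\le\frac{\det Q'}{\det(I-M)}\,\frac{\det M}{\det P}\,N_P^2=\frac{\det Q'}{\det Q}\,\frac{\det Y}{\det X}\,N_P^2.$$
The constant equals (2).

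For general $P'$, approximate from the interior. The constant $\delta(P,P')$ is continuous in $P'$. The norm $N_{P'}(\psi)$ is lower semicontinuous, because $V_{P'}\psi$ is continuous in Hilbert norm. ∎

Taking $S=I-2\Pi$ shows that $\delta(P_B,P_{B'})=\Delta(B,B')$.

*Proof of Theorem 2.* Suppose the fields agree on $E(B)$ up to sign. After changing the sign of $B'$ if needed, orthonormal coordinates can be chosen so that
$$B=J_r\oplus B_0,\qquad B'=J_r\oplus B_0',\qquad\|B_0\|<1,$$
where $r$ may be zero. The matrix $P_{J_r}$ is a projection of rank $r$. Both beam splitters send its range intact to the left and its kernel intact to the right. These modes are therefore spectators, and Lemmas 1 and 3 give
$$c(B,B')\le\Delta(B_0,B_0')^{1/2}<\infty.\tag{3}$$

Conversely, suppose $c(B,B')<\infty$. For a unit vector $u\in\ker P_B$, let $\psi_m$ consist of $m$ particles in the mode $u$. Then $N_{P_B}(\psi_m)=1$. Writing $p=u^*P_{B'}u$, we have
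$$N_{P_{B'}}(\psi_m)=\sum_{j=0}^m\left[\binom mjp^j(1-p)^{m-j}\right]^{1/2}.$$
If $0<p<1$, the largest binomial probability tends to zero, so this sum tends to infinity. Lemma 1 therefore forces $p\in\{0,1\}$, which means
$$\ker P_B\subseteq\ker P_{B'}\cup\ker P_{-B'}.$$
A vector space contained in the union of two subspaces is contained in one of them. Finally,
$$\ker P_B=\{x-iBx:x\in E(B)\},$$
and the imaginary part of $(I\pm iB')(x-iBx)=0$ says that $\pm B'x=Bx$. ∎

### 1.3 Theorem 3

*The determinantal bound is exact in the presence of a Fock block.*

*Proof.* Equation (3) gives the upper bounds. When $r\ge1$, both spectator spaces are infinite-dimensional, so any finite number of oscillator modes can be embedded in each. By Lemma 1, it suffices to find, for every projection $\Pi$, vectors $\psi_t$ with spectators such that
$$\lim_{t\to\infty}(4t)^{-d}N_P(\psi_t)^2=|\det(P-\Pi)|\qquad\text{for all }0\le P\le I.\tag{4}$$

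Choose an orthonormal basis whose first $\ell$ vectors span the range of $\Pi$. Pair each of these $\ell$ input modes with a left spectator mode, and each remaining input mode with a right spectator mode. Put every pair in the two-mode squeezed state
$$\frac1{\sqrt{t+1}}\sum_{j\ge0}\left(\frac t{t+1}\right)^{j/2}|j\rangle\otimes|j\rangle,$$
and let $\psi_t$ be their product. The left reduced state of $V_P\psi_t$ is a centered Gaussian state on $d+\ell$ modes.

Let $b$, $a$ and $c$ be the columns of annihilation operators for the input, the left output and the left spectators. We have $aV_P=V_PP^{1/2}b$. For $\zeta=(a_1,\dots,a_d,c_1^\dagger,\dots,c_\ell^\dagger)$, it follows that
$$\langle\zeta_i\zeta_j\rangle=0,\qquad\langle\zeta_j^\dagger\zeta_i\rangle=(Z^*Z)_{ij},\qquad Z=\big(\sqrt t\,P^{1/2},\ \sqrt{t+1}\,\iota\big),$$
where $\iota:\mathbb C^\ell\to\mathbb C^d$ is the inclusion.

The commutation matrix of $\zeta$ is $\Sigma=I_d\oplus(-I_\ell)$, and its covariance matrix is $\Gamma=\Sigma+2Z^*Z$. By Section 2, the symplectic eigenvalues are the moduli of the eigenvalues of $\Sigma\Gamma=I+2\Sigma Z^*Z$. The latter consist of $\ell$ ones and the eigenvalues of
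$$I_d+2Z\Sigma Z^*=I_d+2tP-2(t+1)\Pi.$$
Let $s_1,\dots,s_d$ be the moduli of these last eigenvalues. Equation (6) gives
$$N_P(\psi_t)^2=\prod_{j=1}^d\left(s_j+\sqrt{s_j^2-1}\right).$$
The numbers $s_j/(2t)$ converge to the moduli of the eigenvalues of $P-\Pi$. This proves (4). ∎

### 1.4 Theorem 4

*The comparison with the real root is governed by $\det(I\pm|B|)$.*

*Proof.* If $\|B\|<1$ and $\beta_j$ are the eigenvalues of $iB$, equation (2) gives
$$\Delta(0,B)=\prod_j(1+|\beta_j|),\qquad\Delta(B,0)=\prod_j(1-|\beta_j|)^{-1}.$$
The first formula extends to $\|B\|=1$ by continuity. Together with (3), this proves the two inequalities for $D_B$, the left one being trivial when $\|B\|=1$.

**Lower bound for $c(B,0)$.** If $\|B\|=1$, Theorem 2 gives $c(B,0)=\infty$. Otherwise, let $b_1,\dots,b_\ell$ be the positive eigenvalues of $iB$. Set $p_j=(1-b_j)/2$ and $P=\operatorname{diag}(p_j)$.

In the Fock space of $\ell$ modes, take the random vector
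$$\psi=\sum_{\mathbf n\in\{0,\dots,m-1\}^\ell}g_{\mathbf n}|\mathbf n\rangle$$
with independent standard complex Gaussian coefficients. Its covariance is $\tau^{\otimes\ell}$, where $\tau$ projects onto the first $m$ number states. The operator $\Lambda_{\sqrt p}(\tau)$ is diagonal, with entries
$$\sum_{n<m}\binom njp^j(1-p)^{n-j}=p^{-1}\Pr[\mathrm{Bin}(m,p)>j].\tag{5}$$
The identity follows by summing over the time of the $(j+1)$st success. The law of large numbers now gives $\operatorname{tr}\sqrt{\Lambda_{\sqrt p}(\tau)}\sim m\sqrt p$ as $m\to\infty$. By concavity of $\operatorname{tr}\sqrt{\,\cdot\,}$,
$$\mathbb E\,N_P(\psi)\le(1+o(1))\,m^\ell\prod_j\sqrt{p_j}.$$

Let $H=\sum g_{\mathbf n}H_{\mathbf n}$ be the operator corresponding to $V_{I/2}\psi$. We have $\mathbb E\|H\|_2^2=m^\ell$. At $p=1/2$, the entries in (5) are at most 2 and sum to $m$. The Gaussian fourth-moment formula therefore gives
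$$\mathbb E\|H\|_4^4=\operatorname{tr}\Big(\sum H_{\mathbf n}H_{\mathbf n}^*\Big)^2+\operatorname{tr}\Big(\sum H_{\mathbf n}^*H_{\mathbf n}\Big)^2\le2(2m)^\ell.$$
By Hölder's inequality,
$$\mathbb E\,N_{I/2}(\psi)\ge\frac{(\mathbb E\|H\|_2^2)^{3/2}}{(\mathbb E\|H\|_4^4)^{1/2}}\ge2^{-(\ell+1)/2}m^\ell.$$
Some realization thus satisfies
$$\frac{N_{I/2}(\psi)}{N_P(\psi)}\ge(1-o(1))\,2^{-1/2}\prod_j(1-b_j)^{-1/2}.$$

In an eigenbasis, $P_B=P\oplus(I-P)\oplus\frac12I$. The vector $\psi\otimes\psi\otimes e(0)$ squares this ratio, because $N_{I-P}(\psi)=N_P(\psi)$. Since $\det(I-|B|)=\prod_j(1-b_j)^2$, Lemma 1 gives the required bound.

**Lower bound with added coordinates.** Now put $P=P_B$. By (4) and truncation of the spectators, there is a vector
$$\psi=\sum_{i,j\le s}|i\rangle\otimes\psi_{ij}\otimes|j\rangle$$
with finite norms and with $N_P(\psi)/N_{I/2}(\psi)$ arbitrarily close to $\Delta(0,B)^{1/2}$.

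Add $2sM$ field-free modes, with creation operators $a_{il}^\dagger$ and $b_{jl}^\dagger$, and define
$$\Psi=M^{-1/2}\sum_{i,j\le s}\ \sum_{l\le M}\psi_{ij}\otimes a_{il}^\dagger b_{jl}^\dagger e(0).$$
Each of the two new particles goes left or right with amplitude $2^{-1/2}$. The four resulting terms occupy orthogonal sectors on both sides, so their trace norms add.

The two terms that separate the particles contribute $\frac12\sqrt M\,N_P(\psi)$ and $\frac12\sqrt M\,N_{I-P}(\psi)$. The other two contribute finite amounts independent of $M$. The same calculation applies with $I/2$ in place of $P$. Thus
$$\lim_{M\to\infty}\frac{N_{P\oplus I/2}(\Psi)}{N_{I/2}(\Psi)}=\frac{N_P(\psi)+N_{I-P}(\psi)}{2N_{I/2}(\psi)}\ge\frac12\,\frac{N_P(\psi)}{N_{I/2}(\psi)}.$$
Lemma 1 completes the proof. ∎

**Corollary 1.** *On a separable infinite-dimensional real Hilbert space, the Gaussian roots correspond to antisymmetric contractions $B$. The constants $c(0,B)$ and $c(B,0)$ lie between one half and one times*
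$$\det(I+|B|)^{1/2}\qquad\text{and}\qquad\det(I-|B|)^{-1/2},$$
*respectively, both expressions being read as $+\infty$ if $B$ is not trace class. In particular, $D_B$ and $D_0$ dominate each other if and only if $B$ is trace class and $\|B\|<1$.*

*Proof.* Apply Theorem 1 on each finite-dimensional subspace $E$. By uniqueness, the resulting fields are the compressions $B_E$ of one antisymmetric contraction. Conversely, any such contraction defines a positive semidefinite kernel, since positivity is tested on finite sets.

The map $x\mapsto|x\rangle\langle x|$ is bounded and Lipschitz in trace norm, uniformly over all roots. Finitely supported measures are therefore simultaneously dense for these metrics, and
$$c(B,B')=\sup_Ec(B_E,B'_E).$$

Given $E$, choose unit vectors $w_j$ successively, each orthogonal to $E$, to $BE$, and to all earlier $w_i$ and $Bw_i$. The compression of $B$ to $E\oplus\operatorname{span}(w_1,\dots,w_m)$ is $B_E\oplus0_m$. Both lower bounds in Theorem 4 are thus available for every $E$.

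If $B$ is trace class, compression does not increase its singular values, and finite-dimensional invariant subspaces recover them all. The suprema over $E$ are then the stated Fredholm determinants. Otherwise $\operatorname{tr}|B_E|$ is unbounded, and both suprema are infinite. ∎

### 1.5 Theorem 5

*Fields that do not agree up to sign give metrics that separate exponentially in high dimensions.*

The root for $B^{\oplus n}$ is the $n$th tensor power of the root for $B$. We omit the direct-sum exponent in this section. Two lemmas prepare the coding argument.

**Lemma 4.** *If $B'\ne\pm B$, there are points $x_0,\dots,x_3$ such that the squared distance from $|x_0\rangle$ to $\operatorname{span}(|x_1\rangle,|x_2\rangle,|x_3\rangle)$ is strictly larger in the root $B$ than in the root $B'$.*

*Proof.* The product of the nonzero polynomials $u^T(B-B')v$ and $u^T(B+B')v$ is nonzero. Hence there are vectors $u,v$ for which $b=u^TBv$ and $b'=u^TB'v$ have different absolute values. By antisymmetry, we may take $u,v$ orthonormal.

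Use the square with vertices
$$x_0=0,\qquad x_1=\sqrt t\,u,\qquad x_2=\sqrt t\,v,\qquad x_3=x_1+x_2,$$
and put $q=e^{-t/2}$ and $\theta=tb$. The overlaps with $|x_0\rangle$ form the column $w=(q,q,q^2)^T$. The Gram matrix of the other three vectors is $I+M$, where $M$ is Hermitian with zero diagonal and
$$M_{12}=q^2e^{i\theta},\qquad M_{13}=qe^{i\theta},\qquad M_{23}=qe^{-i\theta}.$$
Direct multiplication gives
$$w^*Mw=6q^4\cos\theta,\qquad w^*M^2w=4q^4\cos^2\theta+O(q^6).$$
Uniformly in $\theta$, the squared distance is therefore
$$1-w^*(I+M)^{-1}w=1-2q^2-q^4+q^4f(\theta)+O(q^5),$$
where $f(\theta)=6\cos\theta-4\cos^2\theta$.

It suffices to show that $F(t)=f(tb)-f(tb')$ has positive upper limit as $t\to\infty$. If $|b|>|b'|$, then $F(t)>0$ for small $t>0$, because $f(\theta)=2+\theta^2+O(\theta^4)$. If $|b|<|b'|$, then $F(\pi/|b'|)>0$, because $f$ attains its minimum only at odd multiples of $\pi$. In either case $F$ takes a positive value. Being almost periodic, it returns arbitrarily close to that value at arbitrarily large $t$. ∎

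Call two finitely supported probability measures $\mu_0,\mu_1$ on a power of $\mathbb R^d$ an *$(\alpha,\gamma)$-pair* if both of the following hold:

- In the root $B$, one measurement applied to $\hat\mu_a$ returns $a$ with probability $\alpha$ and is otherwise inconclusive, for each $a\in\{0,1\}$.
- In the root $B'$, we have $D_{B'}(\mu_0,\mu_1)=\gamma$.

The next lemma hides $x_0$ at a random position, as in the convex-split construction of [17].

**Lemma 5.** *If $B'\ne\pm B$, there is an $(\alpha,\gamma)$-pair with $2\gamma<\alpha$.*

*Proof.* Let $\alpha>\beta$ be the two squared distances in Lemma 4, and let $\eta$ be uniform on $x_1,x_2,x_3$. Define
$$\chi=\frac1l\sum_{j=1}^l\eta^{\otimes(j-1)}\otimes\delta_{x_0}\otimes\eta^{\otimes(l-j)},\qquad\mu_0=\chi\otimes\eta^{\otimes l},\qquad\mu_1=\eta^{\otimes l}\otimes\chi.$$
In the root $B$, test each factor for the orthogonal complement of the support of $\hat\eta$. Only the factor containing $x_0$ can pass this test, and it does so with probability $\alpha$. Its position identifies the measure.

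In the root $B'$, put $\rho=\hat\eta$ and $\rho_0=|x_0\rangle\langle x_0|$, and let $R$ be the support projection of $\rho$. Decompose
$$\rho_0=(1-\beta)\rho+R^\perp\rho_0R^\perp+Y_1+Y_2+Y_2^*,$$
where $Y_1=R\rho_0R-(1-\beta)\rho$ and $Y_2=R^\perp\rho_0R$. Each $Y_i$ is traceless and has the form $Z\rho$ with $Z$ bounded, since $\rho$ has finite rank.

Let $Z_j$ denote $Z$ acting on factor $j$. Cauchy–Schwarz and $\operatorname{tr}Z\rho=0$ give
$$\Big\|\frac1l\sum_jZ_j\rho^{\otimes l}\Big\|_1\le\Big\|\frac1l\sum_jZ_j(\rho^{\otimes l})^{1/2}\Big\|_2=\sqrt{\frac{\operatorname{tr}(Z^*Z\rho)}l}.$$
Consequently, in trace norm,
$$\hat\chi=(1-\beta)\rho^{\otimes l}+\omega+O(l^{-1/2}),$$
where $\omega\ge0$ has trace $\beta$. The first term cancels in $\hat\mu_0-\hat\mu_1$, so $D_{B'}(\mu_0,\mu_1)\le\beta+O(l^{-1/2})$. For large $l$, we obtain a pair with $\gamma<\alpha$.

Now use the XOR construction of [18]. Encode a bit $a$ by the uniform mixture of $\mu_{a_1}\otimes\dots\otimes\mu_{a_s}$ over strings of parity $a$. The difference of the two mixtures is $2^{1-s}(\mu_0-\mu_1)^{\otimes s}$, and the parity is known whenever all $s$ measurements are conclusive. This gives an $(\alpha^s,\gamma^s)$-pair. Take $s$ large. ∎

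*Proof of Theorem 5.* For the first assertion, consider $\sigma=t\eta-\delta_{x_0}$. The operator $\hat\sigma$ has trace $t-1$ and at most one negative eigenvalue. As $t\to\infty$, its least eigenvalue tends to minus the squared distance in Lemma 4. Thus $\|\hat\sigma\|_1$ equals $t-1$ plus twice that squared distance, up to $o(1)$. For large $t$, it is strictly larger in the root $B$ than in the root $B'$. Lemma 1 gives $c(B',B)>1$.

For the second assertion we use coset coding [19]. Take the pair from Lemma 5. Since $(1+\gamma)(2-\alpha)<2$, there is $\lambda\in(0,1)$ with
$$2-\alpha<2^\lambda<\frac2{1+\gamma}.$$
Put $r=\lfloor\lambda m\rfloor$. Choose independent uniform vectors $y_0,\dots,y_r\in\mathbb F_2^m$, and let $L=\operatorname{span}(y_1,\dots,y_r)$. Let $T\subseteq\{1,\dots,m\}$ contain each index independently with probability $\alpha$. Define
$$A=\sum_{y\in y_0+L}\gamma^{|y|},\qquad p=\Pr_T[\text{no vector of }y_0+L\text{ is supported in }T],$$
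where $|y|$ is the Hamming weight.

Each vector $y_0+\sum_ic_iy_i$ is uniform, so
$$\mathbb EA\le2^r\left(\frac{1+\gamma}2\right)^m.$$
The event defining $p$ requires that the restrictions of $y_1,\dots,y_r$ fail to span $\mathbb F_2^{T^c}$. A union bound over nonzero linear functionals gives
$$\mathbb Ep\le2^{-r}\,\mathbb E\,2^{|T^c|}=2^{-r}(2-\alpha)^m.$$
Both bounds decay exponentially in $m$. Fix a choice of the $y_i$ for which $A+p$ is at most its expectation. For large $m$ we have $A<1$, so $y_0\notin L$.

For $s\in\{0,1\}$, let $\nu^{(s)}$ be the uniform mixture of $\bigotimes_i\mu_{a_i}$ over strings $a\in L^\perp$ with $a\cdot y_0=s$.

In the root $B$, measure every block. The conclusive positions have the distribution of $T$, independently of $a$. If some $y\in y_0+L$ is supported on those positions, we learn $s=a\cdot y$. This procedure never gives a wrong answer, so
$$D_B(\nu^{(0)},\nu^{(1)})\ge1-p.$$

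For the root $B'$, put
$$\sigma_y=\bigotimes_i\frac{\mu_0+(-1)^{y_i}\mu_1}2.$$
Then $\|\hat\sigma_y\|_1=\gamma^{|y|}$ and $\bigotimes_i\mu_{a_i}=\sum_y(-1)^{a\cdot y}\sigma_y$. Averaging over $a$ gives
$$\nu^{(0)}-\nu^{(1)}=2\sum_{y\in y_0+L}\sigma_y,$$
and hence $D_{B'}(\nu^{(0)},\nu^{(1)})\le A$.

The number of copies of $\mathbb R^d$ is a fixed multiple of $m$. Tensoring both measures with point masses gives every sufficiently large $n$. ∎

## 2 Notational conventions

Inner products are linear in the second argument, $\|\cdot\|_p$ is the Schatten norm, and an empty determinant equals 1. The Fock space has number basis $|\mathbf n\rangle$, total number operator $\hat n$, and exponential vectors
$$e(u)=\sum_{\mathbf n}\frac{u^{\mathbf n}}{\sqrt{\mathbf n!}}\,|\mathbf n\rangle.$$
A bar on a vector denotes conjugation in the number basis. The displacement $W_u$ is the unitary defined by $W_u\varepsilon_v=e^{-i\operatorname{Im}u^*v}\varepsilon_{u+v}$. The coherent states satisfy $\pi^{-d}\int|\varepsilon_u\rangle\langle\varepsilon_u|\,d^{2d}u=I$ in the weak sense.

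We identify $\phi\otimes\bar\chi$ with $|\phi\rangle\langle\chi|$. The Schmidt coefficients of a tensor are the singular values of the corresponding operator. Their sum is $\operatorname{tr}\sqrt\rho$, where $\rho$ is either reduced operator. This sum is multiplicative under tensor products.

We use Williamson's normal form [20]: a centered Gaussian state with symplectic eigenvalues $s_j\ge1$ is unitarily equivalent to a product of thermal states with mean particle numbers $(s_j-1)/2$. Summing a geometric series in each mode gives
$$\left(\operatorname{tr}\sqrt\rho\right)^2=\prod_j\left(s_j+\sqrt{s_j^2-1}\right).\tag{6}$$

To compute the $s_j$, suppose that $\zeta$ lists either the annihilation or the creation operator of each mode, and that $\langle\zeta_i\zeta_j\rangle=0$ for all $i,j$. Put
$$\Sigma_{ij}=[\zeta_i,\zeta_j^\dagger],\qquad\Gamma_{ij}=\langle\zeta_i\zeta_j^\dagger+\zeta_j^\dagger\zeta_i\rangle.$$
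In the coordinates $(\zeta,\zeta^\dagger)$, the full commutation and covariance matrices are $\Sigma\oplus(-\Sigma)$ and $\Gamma\oplus\bar\Gamma$. The symplectic eigenvalues are therefore the moduli of the eigenvalues of $\Sigma\Gamma$.
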